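\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,microtype,parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\setcitestyle{authoryear,round,semicolon,aysep={}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\Holder}{\mathcal H_d^s(H)}
\newcommand{\eln}{\varepsilon_{\rm LN}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dig}{dig}

\title{\bfseries A Short Proof of Risk Separation for Looped Estimation
under Parameter Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A looped network reuses one block, so its depth can grow while its number of
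coefficients stays fixed. Tian and Shen proved that this yields a statistical
advantage. Under a large enough fixed parameter budget, looped sieve maximum
likelihood attains the H\"older minimax rate up to a logarithm, whereas no
estimator valued in the untied family has vanishing worst-case risk. We give a
short, self-contained proof of the full theorem. It covers every smoothness,
all four likelihood models, and both residual feedforward networks and
post-layer-normalized Transformers. The feedforward approximant is a
straight-line program with nine kinds of instruction, executed by a three-line
block. The Transformer case reduces to it by transforming the target in advance,
so that layer normalization itself undoes the transformation. The proof needs
no counters, attention routing, output correction, or chaining. A second use of
the three-line block gives the growing-budget theorem as well.
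\end{abstract}

\section{Introduction}

When only a limited number of coefficients can be stored, a network can still
be made deeper by applying one block repeatedly. Such a network is called
looped. An untied network pays for each block with new coefficients, so a
parameter budget also limits its depth. \citet{tianshen2026a} showed that this
difference separates the worst-case statistical risks of the two families.

Most of their proof is devoted to two constructions. For residual feedforward
networks (FFNs), they build a finite-state machine that parses a coded table of
Taylor coefficients. For post-layer-normalized (post-LN) Transformers, they add
a router driven by attention and a second machine that inverts the
normalization by summing a power series. This article proves their theorem
without any of the three.

\paragraph{Main finding.}
Let the target have smoothness $s$ in dimension $d$, and put $a=2s/d$. Fix
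either architecture, one of the four likelihood models, and a large enough
budget $B$. With a suitable iteration count $T_n$, the worst-case squared
Hellinger risk $R_L$ of the looped estimator and the best such risk $R_U$ in
the untied family satisfy
\[
 R_L\le C\left\{\frac{\log(en)}{n}\right\}^{a/(a+1)},
 \qquad R_U\ge cB^{-2a}.
\]
This is Theorem~\ref{thm:fixed}. It contains the main result of
\citet[Theorem~4.4]{tianshen2026a}, whose lower bound is
$c\{B^2\log(eB)\}^{-a}$. Three observations shorten the proof.

First, the order of the operations that evaluate the approximant does not
depend on the input. We therefore write out the whole computation, with every
repetition unrolled. Each instruction receives one real number whose digits
mark the times at which it acts. The block only reads these digits, and it
never counts, parses, or branches.

Second, layer normalization rescales the state, and an affine readout then sees
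a computed value $g$ as $\Psi(g)=2Hg/\sqrt{1+g^2}$. The network does not have to
invert $\Psi$. The function $\Psi^{-1}\circ f_0$ is as smooth as the target
$f_0$, so we approximate it instead. Attention is needed only once, to average
the tokens.

Third, the fitted classes have entropy logarithmic in the covering radius. A
single cover and Jensen's inequality therefore give the risk bound, in place of
the bracketing theory of \citet{wongshen1995}.

\paragraph{Relation to existing work.}
Repeated composition was studied for $s\le1$ by \citet{zhang2023} and
\citet{liangchen2026}. Two recent papers treat higher smoothness and remove the
logarithm from the approximation rate. \citet{tianshen2026b} use a multiscale
code for residual FFNs in Gaussian regression. \citet{huang2026} treat ReLU
recurrences without a residual connection, using a rotating register array, a
multiscale expansion, and a walk on a prefix tree. Their construction is the
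closest to our first observation, since it already stores an input-independent
stream of operations in an initial bias. We use one number for each
instruction, which lets any residual block serve as an instruction, and we need
only one scale. The theorems of these two papers do not concern the
Transformer. To our knowledge, \citet{tianshen2026a} give the only earlier
proof of the complete statement.

Several other ingredients are borrowed. Reading digits from a Cantor set goes
back to \citet{siegelmann1995}. The localized Taylor expansion and
multiplication by folding are from \citet{yarotsky2017}, and storing one code
per coarse cube is from \citet{yarotsky2018} and \citet{yarotsky2020}. The
likelihood argument is the affinity method of \citet{barroncover1991} and
\citet{zhang2006}. From \citet{tianshen2026a} we keep the gating of hidden
units, the paired token encoding with its scale recurrence, the gathering of
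inputs by uniform attention, and the covering and packing argument for the
lower bound. Our contributions are the form of the execution lemma, the change
of target that reduces the Transformer to the FFN, and the second application
of the lemma that accounts for width.

\paragraph{Organization.}
Section~\ref{sec:setting} describes the networks, models, and estimators.
Section~\ref{sec:neural} states the approximation and complexity bounds, and
Section~\ref{sec:risk} states the risk comparisons. Section~\ref{sec:discussion}
comments on their scope. Appendices~\ref{app:tools}--\ref{app:tr} prove the
fixed-budget theorem. Appendix~\ref{app:width} is needed only for growing
budgets.

\section{Estimation under a parameter budget}\label{sec:setting}
We work in the setting of \citet{tianshen2026a}. One architecture and one
likelihood model are fixed throughout and omitted from the notation.

\paragraph{Notation.}
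Let $\mu$ be the uniform law on $[0,1]^d$. For functions, $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ are the $L^2(\mu)$ and uniform norms. For arrays, they are
the Euclidean norm and the largest absolute entry. Put $t_+=\max\{t,0\}$,
applied coordinatewise, and let $\Pi_b$ be clipping to $[-b,b]$. Write
$\cN(\epsilon,\mathcal C)$ for the size of a smallest uniform $\epsilon$-cover
of $\mathcal C$ with centers in $\mathcal C$. Constants $C,c>0$ may change
between occurrences. Unless stated otherwise, they do not depend on the target,
the sample size, the budget, the network dimensions, or the depth.

Fix $s,H>0$ and write $s=k+\alpha$, with $k$ an integer and $0<\alpha\le1$. A
function $f:[0,1]^d\to[-H,H]$ belongs to $\Holder$ if, on $(0,1)^d$, it is
$C^k$, its derivatives up to order $k$ are bounded by $H$, and those of order
$k$ are $\alpha$-H\"older with constant $H$ for $\|\cdot\|_\infty$.

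\subsection{Looped and untied networks}
A network applies an input function, $T$ blocks, an affine scalar function of
the final state, and $\Pi_H$. It is looped if the blocks share their
coefficients, and untied if each block has its own. All coefficients lie in a
fixed interval $[-M_{\rm par},M_{\rm par}]$.

\noindent\textbf{Residual FFN.}
The input function is an affine map into $\R^q$. A block is
$z\mapsto z+W_2(W_1z+b_1)_++b_2$, with $r$ hidden units.

\noindent\textbf{Post-LN Transformer.}
Partition $\{1,\ldots,d\}$ into fixed nonempty sets $I_1,\ldots,I_{N-3}$. The
state $S$ has $N$ rows in $\R^q$. Initially, row $j\le N-3$ is an affine
function of $x_{I_j}$, and the last three rows are trainable constants. A block
computes
\[
 Y=\operatorname{LN}_1\{S+\operatorname{Attn}(S)\},\qquad
 S\leftarrow\operatorname{LN}_2\{Y+\operatorname{FFN}(Y)\}.
\]
Here $\operatorname{Attn}$ is one unmasked softmax head with scaling $q^{-1/2}$,
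whose query, key, value, and output projections are affine maps of $\R^q$. The
map $\operatorname{FFN}$ acts on each row through one layer of $r$ ReLU units.
Each $\operatorname{LN}$ centers a row, sends the centered row $y$ to
$y/(\|y\|_2^2/q+\eln)^{1/2}$, and applies a trainable coordinatewise gain and
bias. The stabilizer $\eln>0$ is fixed.

\noindent\textbf{Parameter counts.}
For the FFN, the input and output functions have $P_{\rm end}=q(d+2)+1$
coefficients, and a block has $P_{\rm blk}=(2q+1)r+q$. For the Transformer,
$P_{\rm end}=q(d+2N)+1$ and $P_{\rm blk}=4q^2+(2q+1)r+9q$. The looped class
$\cF_L(q,r,T)$ has $B_L(q,r)=P_{\rm end}+P_{\rm blk}$ coefficients. The family
$\cF_U[B]$ is the union of the untied classes over all $(q,r,T)$ with
$P_{\rm end}+TP_{\rm blk}\le B$. We take $B$ large enough that it is nonempty.

\subsection{Likelihood models and the sieve estimator}
The observations $Z_1,\ldots,Z_n$ are independent with density $p_{f_0}$, where
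$f_0\in\Holder$. In three of the models, $Z=(X,Y)$ with $X\sim\mu$, and the law
of $Y$ given $X=x$ under $p_f$ is
\[
 N(f(x),\sigma^2),\qquad \operatorname{Laplace}(f(x),\tau),\qquad\text{or}\qquad
 \operatorname{Bernoulli}\bigl(1/(1+e^{-f(x)})\bigr),
\]
with $\sigma$ and $\tau$ known. In the energy-based model, $Z$ has density
$p_f=e^f/\int e^f\,d\mu$ with respect to $\mu$. Write
$h^2(f,g)=\int(\sqrt{p_f}-\sqrt{p_g})^2$ and $\KL(f,g)=\E_f\log(p_f/p_g)$.

\begin{proposition}[Likelihood comparisons]\label{prop:lik}
In each model there is a function $W$ such that, for all measurable
$f,g:[0,1]^d\to[-H,H]$,
\begin{gather}
 c\Var_\mu(f-g)\le h^2(f,g)\le\KL(f,g)\le C\|f-g\|_2^2,\label{eq:metric}\\
 |\log p_f-\log p_g|\le W\|f-g\|_\infty,\qquad \E_fW\le C.\label{eq:lip}
\end{gather}
\end{proposition}

Let $\mathcal C$ be a class of such functions and put
$\mathcal L(g)=\sum_i\log p_g(Z_i)$. A sieve maximum likelihood estimator (MLE)
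with tolerance $\varepsilon_n$ is any measurable $\widehat f\in\mathcal C$ with
$\mathcal L(\widehat f)\ge\sup_{g\in\mathcal C}\mathcal L(g)-n\varepsilon_n$.

\begin{proposition}[Oracle inequality from one cover]\label{prop:oracle}
Every sieve MLE satisfies
\[
 \E_{f_0}h^2(f_0,\widehat f)\le C\left\{\inf_{g\in\mathcal C}\|f_0-g\|_2^2
 +\frac{1+\log\cN(1/n,\mathcal C)}{n}+\varepsilon_n\right\}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:tools}.

\section{Approximation and complexity of the neural classes}\label{sec:neural}
The oracle inequality requires an approximation bound and a covering bound.
This section supplies them for both architectures.

\subsection{Approximation by loops}
Put $A_L(q,r,T)=\sup_{f\in\Holder}\inf_{g\in\cF_L(q,r,T)}\|f-g\|_2^2$.

\begin{theorem}[Looped approximation]\label{thm:approx}
There are thresholds $q_0,r_0,M_0$, determined by $d,s,H$ and, for the
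Transformer, by $N$ and $\eln$, such that the following bounds hold for all
$q\ge q_0$, $r\ge r_0$, $M_{\rm par}\ge M_0$, and $T\ge1$.

\emph{(i) Fixed-width bound.} $A_L(q,r,T)\le C\{\log(eT)/T\}^a$.

\emph{(ii) Width-dependent bound.}
$A_L(q,r,T)\le C\{\log(erT)/(rT)\}^a+Ce^{-cT}$.
\end{theorem}

Call $q,r,M_{\rm par}$ admissible if they meet these thresholds. Part~(i) is
proved in Appendices~\ref{app:ffn} and~\ref{app:tr}, and it suffices for the
main result. Part~(ii) is proved in Appendix~\ref{app:width}.

\subsection{Complexity of the fitted classes}
\begin{proposition}[Covering bounds]\label{prop:cover}
For $0<\epsilon\le1$,
\begin{align}
 \log\cN(\epsilon,\cF_L(q,r,T))
 &\le CB_L(q,r)\{T\log(2qr)+\log(1/\epsilon)\},\label{eq:coverL}\\
 \log\cN(\epsilon,\cF_U[B])&\le C\{B^2+B\log(1/\epsilon)\}.\label{eq:coverU}
\end{align}
\end{proposition}

The proof, in Appendix~\ref{app:tools}, places a grid on the coefficient box.

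\section{Risk comparisons at fixed and growing budgets}\label{sec:risk}

\subsection{Upper and lower risk bounds}
For a sieve MLE $\widehat f_L$ over $\cF_L(q,r,T)$, define
\[
 R_{L,n}=\sup_{f_0\in\Holder}\E_{f_0}h^2(f_0,\widehat f_L),\qquad
 R_{U,n}(B)=\inf_{\widehat f}\sup_{f_0\in\Holder}\E_{f_0}h^2(f_0,\widehat f).
\]
The infimum is over all measurable estimators valued in $\cF_U[B]$, so the data
may choose the untied widths and depth. Substituting \eqref{eq:coverL} into
Proposition~\ref{prop:oracle} gives
\begin{equation}\label{eq:risk}
 R_{L,n}\le C\left[A_L(q,r,T)
 +\frac{B_L(q,r)\{T\log(2qr)+\log(en)\}}{n}+\varepsilon_n\right].
\end{equation}
The untied family has an error that no amount of data removes.

\begin{proposition}[Untied lower bound]\label{prop:lower}
For every $n\ge1$, $R_{U,n}(B)\ge cB^{-2a}$.
\end{proposition}

\subsection{Main result: a fixed budget}
\begin{theorem}[Risk separation at a fixed budget]\label{thm:fixed}
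Take any of the four models, either architecture, and fixed admissible
$q,r,M_{\rm par}$. Let $\widehat f_L$ be a sieve MLE over $\cF_L(q,r,T_n)$, where
\[
 T_n=\left\lceil n^{1/(a+1)}\{\log(en)\}^{a/(a+1)}\right\rceil,
 \qquad \varepsilon_n\le1/n.
\]
Its parameter count $B_L(q,r)$ does not depend on $n$, and
\begin{equation}\label{eq:fixed}
 R_{L,n}\le C\{\log(en)/n\}^{a/(a+1)},
\end{equation}
where $C$ may depend on $q,r,M_{\rm par}$. For every fixed $B\ge B_L(q,r)$, the
untied risk is at least $cB^{-2a}$ for all $n$, and $R_{L,n}/R_{U,n}(B)\to0$.
\end{theorem}

The exponent $a/(a+1)=2s/(2s+d)$ is the classical minimax exponent
\citep{stone1982}.

\subsection{Extension: a growing budget}
The next statement contains Theorem~4.5 of \citet{tianshen2026a}, whose
schedule has the order required here.

\begin{theorem}[Risk separation at a growing budget]\label{thm:growing}
Fix $M_{\rm par}\ge M_0$, and let $B_n\asymp n^{\gamma_B}$ with
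$0<\gamma_B<1/(2a+2)$. Take $q_n\asymp\log(en)$, the largest $r_n$ with
$B_L(q_n,r_n)\le B_n$, and
\[
 T_n=\lceil W_n/r_n\rceil,\qquad
 W_n\asymp\bigl[n\{\log(en)\}^{a-2}\bigr]^{1/(a+1)}.
\]
For all large $n$, a sieve MLE over $\cF_L(q_n,r_n,T_n)$ with
$\varepsilon_n\le1/n$ satisfies $R_{L,n}\le C\{\log^3(en)/n\}^{a/(a+1)}$.
Moreover, $R_{L,n}/R_{U,n}(B_n)\to0$.
\end{theorem}

The results of this section are proved in Appendix~\ref{app:main}.

\section{Discussion}\label{sec:discussion}
The proof does outside the network what the original construction does inside
it. The schedule of operations is written into the initial state, and the
inverse of the normalization is absorbed into the target.

\paragraph{Logarithmic factors.}
Two bounds of \citet{tianshen2026a} improve slightly along the way. The untied
lower bound loses its logarithm, and the Transformer remainder in
Theorem~\ref{thm:approx}(ii) is $e^{-cT}$ in place of $e^{-c\sqrt T}$. The
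logarithm in \eqref{eq:fixed} is the same as theirs, and arises because each
Taylor term is computed separately to full precision. We do not recover the
sharper multiscale rates of \citet{tianshen2026b} and \citet{huang2026}.

\paragraph{Precision and optimization.}
The budget counts real coefficients, and each code has order $T$ digits. The
separation therefore does not compare the families at equal numbers of bits.
Nor does it address how to compute the sieve MLE.

\appendix

\section{Likelihood and complexity tools}\label{app:tools}

\begin{proof}[Proof of Proposition~\ref{prop:lik}]
The inequality $h^2\le\KL$ holds for any two laws. Put $\Delta=g-f$.

\emph{Conditional models.}
Given $X=x$, the Gaussian divergence is $\Delta^2/(2\sigma^2)$ and the Laplace
divergence is $e^{-|\Delta|/\tau}-1+|\Delta|/\tau\le\Delta^2/(2\tau^2)$. The
Bernoulli divergence is the first-order Taylor remainder of $\log(1+e^t)$, so it
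is at most $\Delta^2/8$. In all three models, the conditional probability of
$\{Y>0\}$ is a function of $f(x)$ whose derivative is at least $c$ on $[-H,H]$.
Hellinger distance dominates total variation, so the conditional Hellinger
distance is at least $c|\Delta(x)|$. Integration over $x$ gives
\eqref{eq:metric}. In \eqref{eq:lip}, take $W=(|Y|+H)/\sigma^2$, $1/\tau$, and
$1$, respectively.

\emph{Energy-based model.}
All densities lie in $[e^{-2H},e^{2H}]$. Therefore
\[
 \KL(f,g)=\log\E_fe^\Delta-\E_f\Delta\le\E_f(e^\Delta-1-\Delta)
 \le C\|\Delta\|_2^2.
\]
Also $|\log p_g-\log p_f|\le2e^H|\sqrt{p_g}-\sqrt{p_f}|$, and
$\log p_g-\log p_f$ differs from $\Delta$ by a constant. This gives the lower
bound. In \eqref{eq:lip}, take $W=2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $\mathcal G$ be a smallest uniform $1/n$-cover of $\mathcal C$, and put
\[
 \Xi=\max_{g\in\mathcal G}\{nh^2(f_0,g)+\mathcal L(g)-\mathcal L(f_0)\}.
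\]
Since $\E_{f_0}\sqrt{p_g/p_{f_0}}=1-h^2(f_0,g)/2\le e^{-h^2(f_0,g)/2}$,
independence gives $\E_{f_0}e^{\Xi/2}\le|\mathcal G|$. By Jensen's inequality,
$\E_{f_0}\Xi\le2\log|\mathcal G|$. Take $\widehat g\in\mathcal G$ within $1/n$
of $\widehat f$. For any fixed $g_*\in\mathcal C$, \eqref{eq:lip} and the
definition of $\widehat f$ give
\[
 nh^2(f_0,\widehat g)\le\Xi+\mathcal L(f_0)-\mathcal L(\widehat g)
 \le\Xi+\mathcal L(f_0)-\mathcal L(g_*)+n\varepsilon_n+\frac1n\sum_iW(Z_i).
\]
The right side has mean at most
$2\log|\mathcal G|+n\KL(f_0,g_*)+n\varepsilon_n+C$. Finally,
\eqref{eq:metric} gives $\KL(f_0,g_*)\le C\|f_0-g_*\|_2^2$ and
$h^2(f_0,\widehat f)\le2h^2(f_0,\widehat g)+C/n^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Take two networks of shape $(q,r,T)$, looped or untied, whose coefficients
differ by at most $\delta$. Let $S_t,S_t'$ be their states on a common input.
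Put $\Delta_t=\|S_t-S_t'\|_\infty$, and let $\Delta_{T+1}$ be the distance
between their outputs. We claim that, with $L=(2qr)^C$,
\begin{equation}\label{eq:sens}
 \Delta_0\le L\delta,\qquad
 \Delta_{t+1}\le L\Delta_t+L^{t+2}\delta\quad(0\le t\le T).
\end{equation}
For the FFN, induction gives $1+\|S_t\|_\infty\le L^{t+1}$. The claim follows by
applying $Vz-V'z'=V'(z-z')+(V-V')z$ to each affine map, because ReLU and $\Pi_H$
are $1$-Lipschitz.

For the Transformer, every state is an input or a normalization output, so its
entries are at most $M_{\rm par}(d+1+\sqrt q)$. A block combines this state with
the coefficients in a fixed number of operations. Each is a sum, an entrywise or
matrix product, a centering, a ReLU, a softmax, or the map
$y\mapsto y/(\|y\|_2^2/q+\eln)^{1/2}$. Centering, ReLU, and softmax are
$1$-Lipschitz in the Euclidean norm. The last map has a symmetric Jacobian with
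eigenvalues in $(0,\eln^{-1/2}]$. Each intermediate array is thus bounded by a
fixed power of $2qr$, and differs between the networks by at most such a power
times $\Delta_t+\delta$. The same holds for the readout, which proves
\eqref{eq:sens}.

Iterating \eqref{eq:sens} gives
$\Delta_{T+1}\le(T+2)L^{T+2}\delta\le(2qr)^{CT}\delta$. For a class with $P$
coefficients, a grid of mesh $\epsilon(2qr)^{-CT}$ therefore yields an
$\epsilon$-cover of logarithmic size at most $CP\{T\log(2qr)+\log(1/\epsilon)\}$.
This proves \eqref{eq:coverL}. An untied shape within budget has $P\le B$ and
$T\log(2qr)\le Tqr\le B$. There are at most $B^3$ such shapes, and
\eqref{eq:coverU} follows.
\end{proof}

\section{Proofs of the risk comparisons}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix a smooth $\psi\ne0$ with integral zero and compact support in $(0,1)^d$. For
an integer $K\ge8$ and a binary word $\omega$ indexed by $\{0,\ldots,K-1\}^d$,
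put
\[
 f_\omega(x)=c_0K^{-s}\sum_j\omega_j\psi(Kx-j).
\]
Its derivatives of order $l\le k+1$ are at most $Cc_0K^{l-s}$. Over a distance
$t$, those of order $k$ vary by at most
$Cc_0K^{-\alpha}\min\{1,Kt\}\le Cc_0t^\alpha$. Hence $f_\omega\in\Holder$ for a
small constant $c_0$. The Varshamov--Gilbert bound
\citep[Lemma~2.9]{tsybakov2009} supplies at least $2^{K^d/8}$ words, any two of
which differ in at least $K^d/8$ places. For two such words,
$\Var_\mu(f_\omega-f_{\omega'})\ge c_0^2\|\psi\|_2^2K^{-2s}/8$. By
\eqref{eq:metric}, these targets are more than $4\delta$ apart in $h$, where
$\delta=cK^{-s}$.

By \eqref{eq:metric} and \eqref{eq:coverU}, $\cF_U[B]$ has a $\delta$-cover in
$h$ of logarithmic size at most $C(B^2+B\log K)\le C(B^2+\log^2K)$. Take
$K=\lceil(C_0B^2)^{1/d}\rceil$, with the constant $C_0$ so large that the cover
has fewer than $2^{K^d/8}$ centers. Each center is within $2\delta$ of at most
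one target. Some target is therefore farther than $2\delta$ from every center,
and hence farther than $\delta$ from all of $\cF_U[B]$. At that target, every
estimator valued in $\cF_U[B]$ has loss at least $\delta^2\ge cB^{-2a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
With $q$ and $r$ fixed, \eqref{eq:risk} and Theorem~\ref{thm:approx}(i) give
\[
 R_{L,n}\le C\left[\left\{\frac{\log(eT_n)}{T_n}\right\}^a
 +\frac{T_n+\log(en)}{n}\right].
\]
Since $\log(eT_n)\le C\log(en)$, both terms are at most
$C\{\log(en)/n\}^{a/(a+1)}$. Proposition~\ref{prop:lower} gives the remaining
assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
The parameter counts give $q_nr_n\asymp B_n$. Thus $T_n$ grows polynomially and
$r_nT_n\asymp W_n$. By \eqref{eq:risk} and Theorem~\ref{thm:approx}(ii),
\[
 R_{L,n}\le C\left\{\left(\frac{\log n}{W_n}\right)^a+\frac{W_n\log^2n}{n}\right\}
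 \le C\left(\frac{\log^3n}{n}\right)^{a/(a+1)}.
\]
Proposition~\ref{prop:lower} gives $R_{U,n}(B_n)\ge cn^{-2a\gamma_B}$, and
$2a\gamma_B<a/(a+1)$.
\end{proof}

\section{The residual FFN construction}\label{app:ffn}
From here on, constants depend only on $d,s,H$ and, for the Transformer, on $N$
and $\eln$.

An \emph{instruction} on $\R^p$ is a map $F(z)=z+V(Uz+b)_+$, that is, a residual
block without output bias. Its width is its number of hidden units. Since
$t=t_+-(-t)_+$, a simultaneous assignment is an instruction whenever its right
sides are linear combinations of affine functions and their positive parts. An
orbit \emph{settles at $g\in\R$ by time $T_0$} if it equals $(g,0,\ldots,0)$ at
all times $t\ge T_0$.

\begin{theorem}[A loop at one resolution]\label{thm:ffn}
Let $f\in\Holder$ and $K=2^m$ with $m\ge1$. There are an affine map $E$ and an
instruction $\Phi$, with dimension, width, and coefficients bounded by $C$, that
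have the following property. For $x\in(0,1)^d$, the $\Phi$-orbit of $E(x)$ is
bounded by $C$ and settles by time $CmK^d$ at a value within $CK^{-s}$ of $f(x)$.
\end{theorem}

\noindent\textbf{Proof roadmap.}
Section~\ref{app:exec} shows that one block can execute any sequence of
instructions drawn from a fixed list. Section~\ref{app:taylor} gives a sequence
that approximates $f$.

\subsection{Executing a straight-line program}\label{app:exec}
A \emph{program} over instructions $F_1,\ldots,F_J$ is a finite sequence of
steps, each of which applies one $F_i$ or is idle. Its trajectory from $z_0$ is
the sequence $z_0,\ldots,z_L$ of successive states, where $L$ is its length.

\begin{lemma}[Program execution]\label{lem:exec}
Let $F_1,\ldots,F_J$ be instructions on $\R^p$ with total width $r$ and
coefficients bounded by $M\ge1$, and let $R\ge1$. There is an instruction $\Phi$
on $\R^p\times\R^J\times\R^J$, with width $r+4J$ and coefficients bounded by
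$M(pR+2)$, for which every program has a code $\gamma\in[0,1]^J$ with the
following property. If the trajectory $z_0,\ldots,z_L$ has entries in $[-R,R]$,
then so does the $\Phi$-orbit of $(z_0,\gamma,0)$, and this orbit equals
$(z_L,0,0)$ from time $L+1$ on. If the first $\ell$ steps are idle, then
$\|\gamma\|_\infty\le3^{-\ell}$.
\end{lemma}

\begin{proof}
Let $\beta_{it}=1$ if step $t$ applies $F_i$, and $\beta_{it}=0$ otherwise,
including for $t=0$ and $t>L$. The code is
$\gamma_i=\sum_{t\ge1}2\beta_{it}3^{-t}$, which gives the last assertion. This
number lies in $[0,1/3]$ if $\beta_{i1}=0$, and in $[2/3,1]$ if $\beta_{i1}=1$.
Hence $\dig(\gamma_i)=(3\gamma_i-1)_+-(3\gamma_i-2)_+$ equals $\beta_{i1}$, and
$3\gamma_i-2\dig(\gamma_i)$ is the code of the shifted sequence. Write
$F_i(z)=z+V_i(U_iz+b_i)_+$, put $\Lambda=M(pR+1)$, and define
$\Phi(z,\gamma,\chi)$ by the simultaneous assignments
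\begin{align*}
 z&\leftarrow z+\textstyle\sum_iV_i\{U_iz+b_i+\Lambda(\chi_i-1)\mathbf 1\}_+,\\
 \gamma_i&\leftarrow\gamma_i+2(\gamma_i)_+-2\dig(\gamma_i),\\
 \chi_i&\leftarrow\chi_i-(\chi_i)_++\dig(\gamma_i).
\end{align*}
Its width and coefficients are as stated. After $t$ updates, each code has been
shifted $t$ times and $\chi_i=\beta_{it}$. On $[-R,R]^p$ we have
$\|U_iz+b_i\|_\infty\le\Lambda$, so the $i$th summand is $0$ when $\chi_i=0$ and
$F_i(z)-z$ when $\chi_i=1$. By induction, update $t+1$ performs step $t$. After
$L+1$ updates the state is $(z_L,0,0)$, which $\Phi$ fixes.
\end{proof}

\subsection{A program for local Taylor polynomials}\label{app:taylor}
Put $\phi(t)=(1-|t|)_+=(t+1)_+-2t_++(t-1)_+$, and note that $|t|=t_++(-t)_+$ and
$\Pi_b(t)=(t+b)_+-(t-b)_+-b$. Expand the degree-$k$ Taylor polynomial of any
$f\in\Holder$, at any point of $(0,1)^d$, in the monomials $x^\nu$. Its
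coefficients are bounded by a constant $D=D(d,s,H)$. The state is
$(g,u,v,w,y,x)\in\R^5\times\R^d$, and the instructions are listed below. They
depend on neither $f$ nor $K$.

\begin{center}
\begin{tabular}{cl}
\toprule
Label & Assignment (other coordinates are unchanged)\\
\midrule
I1 & $u\leftarrow1$\\
I2 & $v\leftarrow x_i$, for $i=1,\ldots,d$\\
I3 & $v\leftarrow\Pi_2(2v-\beta)$, for $\beta=0,1,2$\\
I4 & $v\leftarrow\phi(v)$\\
I5 & $(u,v,w,y)\leftarrow((u+v)/2,\ (u-v)/2,\ 1,\ 0)$\\
I6 & $(u,v,w,y)\leftarrow(|u|/2-w/4,\ |v|/2-w/4,\ w/4,\ y+|u|-|v|)$\\
I7 & $u\leftarrow\Pi_1(y)$\\
I8 & $(g,u)\leftarrow(g\pm Du/2,\ u/2)$, for either sign\\
I9 & $(u,v,w,y,x)\leftarrow0$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[Taylor program]\label{lem:taylor}
Let $f\in\Holder$ and $K=2^m$ with $m\ge1$. Let $Q\subseteq[0,1]^d$ be a closed
cube made of $n_Q$ cells of the grid of mesh $1/K$. There is a program of length
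at most $Cmn_Q$ whose trajectory from $(0,0,0,0,0,x)$, for every
$x\in Q\cap(0,1)^d$, is bounded by $C$ and ends at $(g,0,\ldots,0)$ with
$|g-f(x)|\le CK^{-s}$.
\end{lemma}

\begin{proof}
Put $\ell=\lceil(s+d)m\rceil$.

\noindent\textbf{Step 1: The expansion.}
The functions $\phi_j(x)=\prod_i\phi(Kx_i-j_i)$, for $j\in\mathbb Z^d$ with
$j/K\in Q$, are nonnegative and sum to one on $Q$. There are at most $2^dn_Q$ of
them. Let $\sum_{|\nu|\le k}c_{j\nu}x^\nu$ be the Taylor polynomial of $f$ at a
point of $(0,1)^d$ within $1/K$ of $j/K$. If $\phi_j(x)>0$, then $x$ is within
$2/K$ of that point. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 \Bigl|f(x)-\sum_j\sum_{|\nu|\le k}c_{j\nu}\,x^\nu\phi_j(x)\Bigr|\le CK^{-s}.
\end{equation}
Each $x^\nu\phi_j(x)$ is a product of at most $k+d$ factors. Each factor is
$x_i$ or $\phi(Kx_i-j_i)$, and so lies in $[0,1]$.

\noindent\textbf{Step 2: Placing a factor in $v$.}
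For $x_i$, use I2. For $\phi(Kx_i-j_i)$, write $j_i=\sum_{t=1}^m\beta_t2^{m-t}$
with $\beta_t\in\{0,1,2\}$. For these digits,
$\Pi_2(2\Pi_2(v)-\beta)=\Pi_2(2v-\beta)$. Thus I2, followed by I3 with
$\beta_1,\ldots,\beta_m$, gives $v=\Pi_2(Kx_i-j_i)$. Since
$\phi\circ\Pi_2=\phi$, I4 then gives the factor exactly. None of these steps
changes $u$.

\noindent\textbf{Step 3: Multiplying $u$ by $v$.}
Suppose that $u,v\in[-1,1]$ have product $\pi$. After I5,
\[
 |u|,|v|\le w,\qquad y+(u^2-v^2)/w=\pi.
\]
Instruction I6 preserves both relations, the second because
\[
 \frac{(|u|/2-w/4)^2-(|v|/2-w/4)^2}{w/4}=\frac{u^2-v^2}{w}-|u|+|v|.
\]
Together they give $|y-\pi|\le w$. After $\ell$ uses of I6 and one of I7, $u$
lies in $[-1,1]$ and is within $4^{-\ell}$ of $\pi$.

\noindent\textbf{Step 4: Summing the terms.}
For one term of \eqref{eq:taylor}, use I1 and then Steps 2 and 3 for each
factor. This leaves $u$ within $(k+d)4^{-\ell}$ of $x^\nu\phi_j(x)$. Choose signs
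so that $\sum_{t=1}^\ell\pm2^{-t}$ is within $2^{-\ell}$ of
$c_{j\nu}/D\in[-1,1]$. Using I8 with these $\ell$ signs adds the term to $g$,
with error at most $C2^{-\ell}$. Do this for every term, and finish with I9.

There are at most $Cn_Q\le CK^d$ terms, and each takes at most $Cm$ steps. Their
errors sum to at most $CK^d2^{-\ell}\le CK^{-s}$. Since $\sum_j\phi_j=1$, we have
$|g|\le C$ between terms, and $g$ moves by at most $D$ during a term. The other
coordinates stay in $[-2,2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ffn}]
Apply Lemma~\ref{lem:exec} to I1--I9, with $R$ the bound in
Lemma~\ref{lem:taylor}. Let $\gamma$ be the code of the program for
$Q=[0,1]^d$, and put $E(x)=((0,0,0,0,0,x),\gamma,0)$.
\end{proof}

\section{The Transformer construction}\label{app:tr}
A Transformer can follow any of these loops, and it reports the settled value
through the fixed function $\Psi(g)=2Hg/\sqrt{1+g^2}$.

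\subsection{Simulation through layer normalization}
\begin{lemma}[Transformer simulation]\label{lem:tr}
Let $E:\R^d\to\R^p$ be affine and let $\Phi$ be an instruction of width $r$, both
with coefficients bounded by $M\ge1$. For every $q\ge2(1+d+p)$ there is a looped
Transformer with token dimension $q$, width $r+2d$, and coefficients bounded by
$\max\{NM,\sqrt{2\eln},2H/\sqrt{\eln}\}$, that has the following property.
Suppose that the $\Phi$-orbit of $E(x)$ is bounded by $R$ and settles at $g$ by
time $T_0\ge1$. Then the unclipped output after $T\ge T_0$ blocks is within
$C_{p,R}4^{T_0-T}$ of $\Psi(g)$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: The encoding.}
Put $p'=1+d+p$. For $\zeta=(\zeta_0,\xi,z)\in\R\times\R^d\times\R^p$, let
$[\zeta]\in\R^q$ consist of $\lfloor q/(2p')\rfloor$ copies of $(\zeta,-\zeta)$,
followed by zeros. Its entries have mean zero and mean square
$\lambda\|\zeta\|_2^2$, where
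$\lambda=2\lfloor q/(2p')\rfloor/q\in[1/(2p'),1]$. Give both normalizations gain
$\sqrt{2\eln}$ and bias zero. Each sends $\kappa[\zeta]$, for $\kappa>0$, to
$\kappa'[\zeta]$ with
$\kappa'=\kappa\sqrt{2\eln}/(\lambda\kappa^2\|\zeta\|_2^2+\eln)^{1/2}$. In terms
of $\rho=\eln/(\lambda\kappa^2)$, this is the averaging rule
\begin{equation}\label{eq:scale}
 \rho'=(\rho+\|\zeta\|_2^2)/2.
\end{equation}

\noindent\textbf{Step 2: The block.}
Write $E(x)=E(0)+E_1x$ and $\Phi(z)=z+V(Uz+b)_+$. Start row $j$ at
$[1,\xi_j,E(0)]$. For $j\le N-3$, let $\xi_j$ be $x$ with its entries outside
$I_j$ set to zero, and in the last three rows let $\xi_j=0$. Thus
$\sum_j\xi_j=x$. Set the queries and keys to zero, so that all attention weights
are $1/N$, and let the value projection be the identity. The output projection
and the FFN read the first copy of $\zeta$, and are respectively
\[
 [\zeta_0,\xi,z]\mapsto[0,0,NE_1\xi],\qquad
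 [\zeta_0,\xi,z]\mapsto[0,\ (-\xi)_+-\xi_+,\ V(Uz+\zeta_0b)_+].
\]
The first attention step adds $E_1x$ to $z$ in every row, making $z=E(x)$. The
FFN is positively homogeneous, so its residual step sends $\kappa[1,\xi,z]$ to
$\kappa[1,0,\Phi(z)]$. After the first block, $\xi=0$ in all rows, and attention
contributes nothing further. After $t\ge1$ blocks, every row is therefore a
positive multiple of $[1,0,\Phi^{\circ t}(E(x))]$.

\noindent\textbf{Step 3: The readout.}
In the last row, $\rho$ starts at $\eln/\lambda\le2p'\eln$, and
$1\le\|\zeta\|_2^2\le1+pR^2$ at every normalization. By \eqref{eq:scale},
$1/2\le\rho\le C_{p,R}$ after each one. In every block after the $T_0$th, both
normalizations have $\|\zeta\|_2^2=1+g^2$. Hence
$|\rho-(1+g^2)|\le C_{p,R}4^{T_0-T}$ after $T$ blocks. Read the entry $\kappa g$
of this row with weight $2H\sqrt{\lambda/\eln}$. The result is $2Hg/\sqrt\rho$,
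which is within $C_{p,R}4^{T_0-T}$ of $\Psi(g)$.
\end{proof}

\subsection{Change of target and proof of Theorem~\ref{thm:approx}(i)}
\label{app:target}
\begin{proof}
Fix $f\in\Holder$ and $K=2^m$. For the FFN, take the loop of
Theorem~\ref{thm:ffn} and read its first coordinate. For the Transformer, put
\[
 \widetilde f=\Psi^{-1}\circ f=\frac{f}{\sqrt{4H^2-f^2}}.
\]
By the chain rule, each derivative of $\widetilde f$ of order at most $k$ is a
fixed polynomial in the functions $(\Psi^{-1})^{(l)}\circ f$ and $\partial^\nu f$,
with $l,|\nu|\le k$. These functions are uniformly bounded and
$\alpha$-H\"older on $(0,1)^d$, because the cube is convex and $\Psi^{-1}$ is
smooth on $[-H,H]$. Hence $\widetilde f\in\mathcal H_d^s(H')$ for some
$H'=H'(d,s,H)$. Apply Theorem~\ref{thm:ffn} to $\widetilde f$, and then
Lemma~\ref{lem:tr} with $T\ge T_0+sm$. Since $\Psi$ is $2H$-Lipschitz, the output
is within $CK^{-s}$ of $\Psi(\widetilde f(x))=f(x)$ on $(0,1)^d$.

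In both cases, the dimension, width, and coefficient bound required are
constants. Surplus FFN coordinates and hidden units receive zero coefficients,
and clipping cannot increase the error. Thus, for a constant $C_1\ge1$,
\[
 A_L(q,r,T)\le CK^{-2s}\qquad\text{whenever}\qquad T\ge C_1mK^d.
\]
The largest such $K$ has $m\le\log_2T$ and $T<C_1(m+1)(2K)^d$. Hence
$K^d\ge cT/\log(eT)$, which proves the bound. If no $K\ge2$ qualifies, then
$T\le C$, and the bound follows from $A_L\le4H^2$.
\end{proof}

\section{The width-dependent construction}\label{app:width}
Additional hidden units can store one code for each cube of a coarse grid.
Loading the correct code and then running the loop is itself a straight-line
program, so Lemma~\ref{lem:exec} applies a second time.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(ii)]
Fix $f\in\Holder$ and $K=2^m$, and let $A\in[1,K]$ be a power of two. Put
$\delta=K^{-2s-1}$ and $\eta=\delta A^{-d}$. Number the $A^d$ grid cubes of side
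$1/A$ by $\iota(x)=\sum_iA^{i-1}\lfloor Ax_i\rfloor$. Let $\Omega$ consist of the
points of $(0,1)^d$ with no coordinate in an interval $[b/A,b/A+\delta)$,
$b=1,\ldots,A-1$. Its complement has measure at most $dK^{-2s}$.

\noindent\textbf{Step 1: The local codes.}
For cube $\iota$, precede the program of Lemma~\ref{lem:taylor} by
$\lceil\log_3(1/\eta)\rceil\le Cm$ idle steps. Its code $\gamma^\iota$ then has
entries at most $\eta$. All these programs have length at most some
$L\le Cm(K/A)^d$, and one instruction $\Phi$ from Lemma~\ref{lem:exec} executes
them all.

\noindent\textbf{Step 2: Loading a code.}
Append a coordinate $\theta$ to the state of $\Phi$, and consider the
instructions
\begin{align*}
 G_1:&\quad\theta\leftarrow\sum_{i=1}^dA^{i-1-d}\sum_{b=1}^{A-1}
 \{(x_i-b/A)_+-(x_i-b/A-\delta)_+\},\\
 G_2:&\quad\gamma\leftarrow\sum_{\iota=0}^{A^d-1}\frac{\gamma^\iota}{\eta}
 \{(\theta-\iota\eta+\eta)_+-2(\theta-\iota\eta)_++(\theta-\iota\eta-\eta)_+\},
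 \quad\theta\leftarrow0.
\end{align*}
Their coefficients are at most two, and their total width is at most $CA^d$.
Start with $x\in\Omega$ in its coordinates and zeros elsewhere. The inner sum in
$G_1$ equals $\delta\lfloor Ax_i\rfloor$, so $G_1$ sets $\theta=\eta\,\iota(x)$.
The expression in braces in $G_2$ equals $\eta\,\phi(\theta/\eta-\iota)$, so
$G_2$ then sets $\gamma=\gamma^{\iota(x)}$.

Apply Lemma~\ref{lem:exec} to the three instructions $G_1,G_2,\Phi$, and to the
program consisting of $G_1$, $G_2$, and $L+1$ copies of $\Phi$. The resulting
loop has width at most $CA^d$, and its dimension and coefficients are bounded by
$C$. For $x\in\Omega$, its orbit is bounded by $C$ and settles by time $L+4$ at a
value within $CK^{-s}$ of $f(x)$.

\noindent\textbf{Step 3: Choosing the resolutions.}
Use this loop in place of Theorem~\ref{thm:ffn} in Section~\ref{app:target}.
Either architecture then needs width at most $C_2A^d$, and we take $r_0\ge C_2$.
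Choose the largest $A\le K$ with $C_2A^d\le r$, so that
$(K/A)^d\le C(1+K^d/r)$. Outside $\Omega$, the clipped output has error at most
$2H$. Thus, for a constant $C_3\ge1$,
\[
 A_L(q,r,T)\le CK^{-2s}\qquad\text{whenever}\qquad T\ge C_3m(1+K^d/r).
\]
Take the largest such $K$. Then $K^d\le rT$, so $m\le C\log(erT)$. Because $2K$
does not qualify, either $m\ge cT$ or $mK^d\ge crT$. The first case gives
$K^{-2s}\le e^{-cT}$, and the second gives $K^{-2s}\le C\{\log(erT)/(rT)\}^a$. If
no $K\ge2$ qualifies, then $T\le C$, and the term $Ce^{-cT}$ already bounds
$A_L$.
\end{proof}

\end{document}
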